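\documentclass[12pt,a4paper]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{assumption}{Assumption}[section]
\newtheorem{lemma}{Lemma}
\renewcommand{\thelemma}{B.\arabic{lemma}}
\theoremstyle{definition}
\newtheorem{remark}{Remark}[section]
\newcommand{\Ex}{\mathsf{E}}
\newcommand{\Pb}{\mathsf{P}}
\newcommand{\wh}{\widehat}

\title{\Large\bf Matrix Factor Models with Common Stochastic Trends:\\ An Elementary Proof of the Convergence Theory}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In this paper, we give a short proof of the main theorem of Li, Yan and Yao (2025) on principal component estimation of matrix factor models with integrated factors. It covers the rates for the loadings, the uniform rate for the factors and the consistency of the eigenvalue ratio criterion. Homogeneous and heterogeneous factor strengths are handled by the same argument, with the original rotation matrices and rates and under weaker assumptions. The proof consists of one finite-sample matrix lemma and two lemmas based on moment calculations. It uses no central limit theorem, Brownian approximation or eigenvector perturbation theorem.
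\end{abstract}

\section{Introduction}

Many economic data sets, such as bilateral trade flows, arrive as one matrix per period and trend over time. A matrix factor model describes them by a small latent matrix and two loading matrices, one for the rows and one for the columns.

For stationary data, this model was developed by Wang, Liu and Chen (2019) and Chen and Fan (2023). Integrated factors are studied by Bai (2004) for vector observations, and by Chen et al.\ (2025) and Li, Yan and Yao (2025, henceforth LYY) for matrix observations. Jiang, Li and Gao (2026) consider a distributed version. The main result of LYY concerns their matrix principal component (mPCA) estimator. It appears as their Theorems 3.1--3.3 for factors of equal strength, and as their Theorem 4.1 for factors of unequal strength.

LYY prove the two cases separately, using eleven lemmas. They couple the factors with Brownian motion through the Beveridge--Nelson decomposition and the strong approximation of G\"otze and Zaitsev (2009). They then find the limits of the sample eigenvalues and, in the homogeneous case, those of the rotation matrices by the theorem of Davis and Kahan (1970). The factor estimation error is finally expanded into seven terms. The closest simplified arguments that we know are those of Bai and Ng (2020, 2023) for stationary vector models. These also pass through limits of the eigenvalues and rotations. They take a positive definite limit of the factor second moment matrix as an assumption, and the 2023 paper adds an operator norm bound on the errors that LYY do not impose.

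Our starting point is that the theorem asserts only orders of magnitude, so none of these limits has to be found. Three observations replace them.

First, the Gram matrix of an integrated process dominates a quarter of the Gram matrix of its lag-$m$ differences. When $m$ is a small fraction of the sample size, Markov's inequality bounds the latter from below at the right order. This removes the Brownian approximation.

Second, after a symmetric scaling by the sample eigenvalues, the eigenvector equation gives an exact identity for the rotation matrix. The identity controls the rotation and its inverse for arbitrary factor strengths, with no gaps required among the leading eigenvalues. It also writes the estimated factor as a sum of two terms.

Third, the ratio criterion only needs the ratio at the true rank to be smaller than the other ratios. Comparing them directly requires no upper bound on the errors beyond the one already used for the loadings.

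Several ingredients are borrowed. Bounding the eigenvector equation in matrix norm follows Bai and Ng (2020, 2023), and our identity is a rescaled form of equations (10) and (14) in the arXiv version of the latter paper. The Gram matrix of lagged differences is, up to scale and centring, the overlapping batch means estimator of Meketon and Schmeiser (1984). Other blocking arguments give lower bounds for Gram matrices in Simchowitz et al.\ (2018) and Ziemann (2022). Interlacing is applied to the ratio criterion by Ahn and Horenstein (2013). The two error bounds in our Lemma~\ref{le:errors} are LYY's Lemmas B.1 and B.2. We prove them in full, keeping their variance calculation and their summation by parts.

Section 2 recalls the model and the estimators, Section 3 states the theorem, and Section 4 concludes. The proof is in Appendix A and its three lemmas are in Appendix B. We write $\|\cdot\|$ for the Euclidean or operator norm, $\|\cdot\|_F$ for the Frobenius norm, and $\|Y\|_{L^2}=(\Ex\|Y\|_F^2)^{1/2}$. The eigenvalues of a symmetric matrix are $\psi_1\ge\psi_2\ge\cdots\ge\psi_{\min}$, and $\preceq$ is the positive semidefinite order. The letter $c$ denotes positive constants that do not depend on $(p_1,p_2,T)$, and ``w.p.a.1'' abbreviates ``with probability approaching one''. Finally, $x\asymp_P y$ means that $x/y$ is positive w.p.a.1 and that both $x/y$ and $y/x$ are $O_P(1)$.

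\section{Model and methodology}

\subsection{Model formulation}

The observations are the $p_1\times p_2$ matrices
\begin{equation}\label{eq:model}
X_t=RF_tC^\top+E_t,\qquad F_t=F_{t-1}+U_t,\qquad t=1,\ldots,T.
\end{equation}
The loadings $R$ and $C$ are nonrandom, of sizes $p_1\times r_1$ and $p_2\times r_2$. The ranks $r_1,r_2\ge1$ are fixed and $p_1,p_2,T\to\infty$. Put $f_t=\mathsf{vec}(F_t)$ and $u_t=\mathsf{vec}(U_t)$.

Factor strengths are given by exponents $1\ge\alpha_{R,1}\ge\cdots\ge\alpha_{R,r_1}>0$ and $1\ge\alpha_{C,1}\ge\cdots\ge\alpha_{C,r_2}>0$. Let
\[
B_R=\mathsf{diag}\big(p_1^{\alpha_{R,1}/2},\ldots,p_1^{\alpha_{R,r_1}/2}\big),\qquad
B_C=\mathsf{diag}\big(p_2^{\alpha_{C,1}/2},\ldots,p_2^{\alpha_{C,r_2}/2}\big),
\]
and abbreviate
\begin{gather*}
a=p_1^{\alpha_{R,1}},\qquad b=p_2^{\alpha_{C,1}},\qquad \theta=\frac{p_1p_2}{abT},\\
\kappa_R=p_1^{\alpha_{R,1}-\alpha_{R,r_1}},\qquad \kappa_C=p_2^{\alpha_{C,1}-\alpha_{C,r_2}},\qquad \kappa=\max\{\kappa_R,\kappa_C\}.
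\end{gather*}
Transposing \eqref{eq:model} exchanges $(R,p_1,r_1,a)$ with $(C,p_2,r_2,b)$ and permutes the coordinates of $f_t$. We call the result the transposed model.

\subsection{mPCA estimation}

Let $\lambda_{R,k}=\psi_k(\sum_{t=1}^TX_tX_t^\top)$ and $\Lambda_R=\mathsf{diag}(\lambda_{R,1},\ldots,\lambda_{R,r_1})$. The columns of $\wh R$ are orthonormal eigenvectors for these $r_1$ eigenvalues, chosen arbitrarily if there are ties. Define $\lambda_{C,k}$, $\Lambda_C$ and $\wh C$ likewise from $\sum_{t=1}^TX_t^\top X_t$. In this notation, LYY's factor estimator (their equation (2.4)) is
\begin{equation}\label{eq:Fhat}
\wh F_t=\tau\,\Lambda_R^{-1/2}\wh R^\top X_t\wh C\,\Lambda_C^{-1/2},\qquad \tau=T\lambda_{R,1}^{1/2}.
\end{equation}
Given upper bounds $K_1$ and $K_2$, the ranks are estimated as in Lam and Yao (2012) and Ahn and Horenstein (2013):
\[
\wh r_1=\mathop{\arg\min}_{1\le k\le K_1}\frac{\lambda_{R,k+1}}{\lambda_{R,k}},\qquad
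\wh r_2=\mathop{\arg\min}_{1\le k\le K_2}\frac{\lambda_{C,k+1}}{\lambda_{C,k}}.
\]

\section{Large-sample theory}

\subsection{Convergence theory for mPCA estimation}

Write $\Pi_R=\sum_{t=1}^TE_tE_t^\top$, $\overline p_1=\max\{p_1,Tp_2\}$ and $\underline p_1=\min\{p_1,Tp_2\}$. The assumptions are stated for the rows. \emph{Each is also imposed on the transposed model.}

\begin{assumption}\label{as:1}
(i) $F_0=O_P(1)$ and $u_t=\sum_{j\ge0}A_j\eta_{t-j}$. The $r_1r_2$-dimensional vectors $\eta_t$ are i.i.d., with mean zero, positive definite covariance matrix $\Sigma_\eta$ and $\Ex\|\eta_t\|^4<\infty$. Moreover, $\sum_{j}j\|A_j\|<\infty$ and $\overline A=\sum_jA_j$ is nonsingular.

(ii) $c^{-1}B_R^2\preceq R^\top R\preceq cB_R^2$.
\end{assumption}

\begin{assumption}\label{as:2}
(i) $\{E_t\}$ is independent of $\{\eta_t\}$, and its entries have mean zero and uniformly bounded fourth moments.

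(ii) $\max_t\sum_{i,k}|\Ex(E_tE_t^\top)_{ik}|\le cp_1p_2$ and $\max_{i,k}\mathsf{Var}\{(\Pi_R)_{ik}\}\le cp_2T$.

(iii) $\Ex\|\sum_{t=s}^TE_tCB_C^{-1}\|_F^2\le cp_1T$ for $1\le s\le T$.
\end{assumption}

\begin{assumption}\label{as:3}
(i) $\kappa_Rp_1^2/(abT^2)\to0$.

(ii) For every $t$, $\Ex\|B_R^{-1}R^\top E_tCB_C^{-1}\|_F^4\le c$, and each row $z$ of $E_tCB_C^{-1}$ satisfies $\Ex\|z\|^4\le c$.
\end{assumption}

\begin{assumption}\label{as:4}
For some $d_R\in(0,1]$ and $c_0>0$, $\psi_{\lfloor d_R\underline p_1\rfloor}(\Pi_R)/\overline p_1\ge c_0+o_P(1)$.
\end{assumption}

\begin{remark}\label{re:1}
These conditions follow from those of LYY. In the list below, the right-hand numbers refer to their assumptions, with the heterogeneous version in brackets where it differs.
\begin{center}
\begin{tabular}{ll}
\hline
This paper & LYY\\
\hline
Assumption \ref{as:1}(i) & 3.1(i)\\
Assumption \ref{as:1}(ii) & 3.1(ii) [4.1(i)], for large $p_1,p_2$\\
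Assumption \ref{as:2}(i), (ii) & 3.2(i), (ii)\\
Assumption \ref{as:2}(iii) & 3.2(iii) [4.2(i), (ii)], summed over rows\\
$\kappa\theta\to0$ and Assumption \ref{as:3}(i) & 3.3(i) [4.3]\\
Assumption \ref{as:3}(ii) & 3.2(iii) and 3.3(ii) [4.2]\\
Assumption \ref{as:4} & 3.4\\
\hline
\end{tabular}
\end{center}
The case $s=T$ of Assumption \ref{as:2}(iii) comes from their fourth moment bound. LYY leave the initial value implicit and use $\Ex\|f_0\|^4<\infty$ in the proof of their Lemma B.2. We do not need their distinct eigenvalue conditions 3.1(iii) and 4.1(ii). Nor does $B_R^{-1}R^\top RB_R^{-1}$ have to converge or be asymptotically diagonal.
\end{remark}

Let $S_R=\sum_{t=1}^TF_tC^\top CF_t^\top$ and $S_C=\sum_{t=1}^TF_t^\top R^\top RF_t$. The normalizers and rotation matrices of LYY are
\begin{align*}
\wh V_R&=\frac{B_R^{-2}\Lambda_R}{bT^2}, & \wh H_R&=\frac{S_R}{bT^2}\,R^\top\wh R\,B_R^{-1}\wh V_R^{-1},\\
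\wh V_C&=\frac{B_C^{-2}\Lambda_C}{aT^2}, & \wh H_C&=\frac{S_C}{aT^2}\,C^\top\wh C\,B_C^{-1}\wh V_C^{-1}.
\end{align*}
With $\wh\nu=\lambda_{R,1}/(abT^2)$, their rotated factor is
\[
F_t^\circ=\wh\nu^{1/2}\,\wh V_R^{-1/2}\wh H_R^{-1}F_t\big(\wh H_C^{-1}\big)^\top\wh V_C^{-1/2}.
\]
Their rates are
\begin{align*}
\xi_R&=\frac{\kappa_R}{T}\sqrt{\frac{p_1}{ab}}\Big(1+\frac{p_2}{\sqrt{ab}}\Big), &
\xi_C&=\frac{\kappa_C}{T}\sqrt{\frac{p_2}{ab}}\Big(1+\frac{p_1}{\sqrt{ab}}\Big),\\
\varphi_1&=\kappa\,\frac{p_1^{1/2}p_2+p_1p_2^{1/2}}{ab\,T^{1/2}}, &
\varphi_2&=\frac{\kappa_R\kappa_C\,T^{1/4}}{\sqrt{ab}}.
\end{align*}

\begin{theorem}\label{thm}
Let Assumptions \ref{as:1} and \ref{as:2} hold, and let $\kappa\theta\to0$.

(i) The quantity $\wh\nu$ and all singular values of $\wh H_R$ and $\wh H_C$ are $\asymp_P1$, and
\[
\big\|(\wh RB_R-R\wh H_R)B_R^{-1}\big\|_F=O_P(\xi_R),\qquad
\big\|(\wh CB_C-C\wh H_C)B_C^{-1}\big\|_F=O_P(\xi_C).
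\]

(ii) If Assumption \ref{as:3} also holds, then
\[
\max_{1\le t\le T}\|\wh F_t-F_t^\circ\|_F=O_P(\varphi_1+\varphi_2).
\]

(iii) If Assumption \ref{as:4} also holds, $\kappa_R\xi_R\to0$ and $\kappa_C\xi_C\to0$, then
\[
\Pb(\wh r_1=r_1)\to1\qquad\text{and}\qquad\Pb(\wh r_2=r_2)\to1
\]
whenever $r_1<K_1\le\lfloor d_R\underline p_1\rfloor-2r_1$ and $r_2<K_2\le\lfloor d_C\underline p_2\rfloor-2r_2$.
\end{theorem}

\begin{remark}
(i) By Remark \ref{re:1}, Theorem \ref{thm} contains all three parts of LYY's Theorem 4.1. In part (iii) they print the exponent $\alpha_{C,1}-\alpha_{C,r_1}$. We read the index as $r_2$, the number of column factors.

(ii) For the ratio criterion, LYY argue that the ratios beyond the true rank stay above a positive constant (their (A.15)). Their inequalities yield this when $\psi_1(\Pi_R)=O_P(\overline p_1)$, which is not among their assumptions. The comparison \eqref{eq:ratio} below shows that their conclusion holds without that bound.
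\end{remark}

\subsection{Homogeneous factor strength}

Suppose that $\alpha_{R,k}=\alpha_R$ and $\alpha_{C,k}=\alpha_C$ for all $k$. Then $B_R=a^{1/2}I$, $B_C=b^{1/2}I$ and $\kappa_R=\kappa_C=1$. The two extra rate conditions in Theorem \ref{thm}(iii) hold automatically, by \eqref{eq:xi} below. Substitution gives the following.

\begin{corollary}
Theorems 3.1, 3.2 and 3.3 of LYY hold. In particular, under Assumptions \ref{as:1} and \ref{as:2} and $p_1^{1-\alpha_R}p_2^{1-\alpha_C}/T\to0$,
\[
p_1^{-\alpha_R/2}\big\|p_1^{\alpha_R/2}\wh R-R\wh H_R\big\|_F
=O_P\Big(p_1^{(1-\alpha_R)/2}p_2^{-\alpha_C/2}T^{-1}\big(1+p_1^{-\alpha_R/2}p_2^{1-\alpha_C/2}\big)\Big),
\]
and the symmetric bound holds for $\wh C$.
\end{corollary}

\section{Conclusion}

We have derived the convergence theory of mPCA from the order of the factor Gram matrix, moment bounds on the errors and an exact matrix identity. Equal and unequal factor strengths need no separate treatment. The argument does not identify the limits of the rotation matrices, which the theorem does not involve. LYY also study a second estimator, mPANIC, based on differenced data. Their theorems on that estimator are not treated here.

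\section*{Appendix A: Proofs of the main results}
\renewcommand{\theequation}{A.\arabic{equation}}
\setcounter{equation}{0}

Apart from the usual moment inequalities, we use two textbook facts.
\begin{itemize}
\item \emph{Weyl's inequalities} (Horn and Johnson, 2013). For symmetric $M$ and $N$, $|\psi_k(M+N)-\psi_k(M)|\le\|N\|$, and $M\preceq N$ implies $\psi_k(M)\le\psi_k(N)$. If $X-Y$ has rank at most $r$, then $\psi_{k+r}(XX^\top)\le\psi_k(YY^\top)$.
\item \emph{Doob's inequality.} A square integrable vector martingale $(M_t)$ satisfies $\Ex\max_{t\le T}\|M_t\|^2\le4\Ex\|M_T\|^2$.
\end{itemize}
Every statement proved for the rows holds for the columns by transposition.

\medskip
\noindent{\bf Proof of Theorem \ref{thm}(i).}
With $W_R=\sum_{t=1}^TE_tCF_t^\top$, model \eqref{eq:model} gives
\[
\sum_{t=1}^TX_tX_t^\top=RS_RR^\top+N_R,\qquad N_R=RW_R^\top+W_RR^\top+\Pi_R.
\]
Let $v\in\mathbb R^{r_1}$ be a unit vector and $e_1$ the first coordinate vector of $\mathbb R^{r_2}$. Assumption \ref{as:1}(ii) gives $c^{-1}b\,e_1e_1^\top\preceq C^\top C\preceq cbI$. Since $v^\top F_te_1=(e_1\otimes v)^\top f_t$,
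\[
c^{-1}b\,\psi_{\min}\Big(\sum_{t=1}^Tf_tf_t^\top\Big)\le v^\top S_Rv\le cbT\max_{t\le T}\|f_t\|^2.
\]
Hence, by Lemma \ref{le:trends} and Assumption \ref{as:1}(ii),
\begin{equation}\label{eq:signal}
\psi_k(S_R)\asymp_P bT^2,\qquad \psi_k(R^\top R)\asymp p_1^{\alpha_{R,k}},\qquad 1\le k\le r_1.
\end{equation}
In particular, $\psi_{r_1}(R^\top R)\psi_{r_1}(S_R)\asymp_P\mu_R$, where $\mu_R=abT^2/\kappa_R$. Lemma \ref{le:errors} and $\|R\|^2\le ca$ yield
\begin{equation}\label{eq:noise}
\|N_R\|_F+\|\Pi_R\|_F=O_P\big(\sqrt{abp_1}\,T+\sqrt{p_1}\,p_2T+p_1\sqrt{p_2T}\big)=O_P(\xi_R\mu_R).
\end{equation}
Here the first two terms add up to $\xi_R\mu_R$, and the third is $\theta^{1/2}$ times the first. As $ab\le p_1p_2$,
\begin{equation}\label{eq:xi}
\xi_R\le\kappa\theta\big(p_1^{-1/2}+p_2^{-1/2}\big)=T^{-1/2}\varphi_1\to0.
\end{equation}

Thus Lemma \ref{le:matrix} applies to $(R,S_R,N_R)$ w.p.a.1, with $\delta=O_P(\xi_R)$. From now on we work on this event and its column analogue, and denote the matrices of that lemma by $G_R$, $J_R$ and $\Delta_R$. Part (i) of the lemma and \eqref{eq:signal} give
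\begin{equation}\label{eq:eig}
\lambda_{R,k}\asymp_P p_1^{\alpha_{R,k}}bT^2\quad(k\le r_1),\qquad\text{so that}\qquad
\lambda_{R,r_1}\asymp_P\mu_R,\quad \lambda_{R,1}\asymp_P\kappa_R\mu_R.
\end{equation}
Therefore the diagonal entries of $\wh V_R$, the first of which is $\wh\nu$, are $\asymp_P1$. By the definitions,
\begin{equation}\label{eq:H}
\wh H_R=G_RB_R,\qquad \wh V_R^{-1/2}\wh H_R^{-1}=b^{1/2}TJ_R.
\end{equation}
By part (iii) of the lemma and \eqref{eq:signal}, all singular values of $b^{1/2}TJ_R$ are $\asymp_P1$, and hence so are those of $\wh H_R$. Finally, part (ii) of the lemma gives
\[
\big\|(\wh RB_R-R\wh H_R)B_R^{-1}\big\|_F=\|\wh R-RG_R\|_F=O_P(\xi_R).\tag*{$\blacksquare$}
\]

\medskip
\noindent{\bf Proof of Theorem \ref{thm}(ii).}
Since $\tau=(\wh\nu ab)^{1/2}T^2$, \eqref{eq:H} shows that $F_t^\circ=\tau J_RF_tJ_C^\top$. Inserting \eqref{eq:model} into \eqref{eq:Fhat} and using Lemma \ref{le:matrix}(iii), we obtain the exact formula
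\begin{equation}\label{eq:exact}
\wh F_t=(I-\Delta_R)F_t^\circ(I-\Delta_C)+\tau\Lambda_R^{-1/2}\big(\wh R^\top E_t\wh C\big)\Lambda_C^{-1/2}.
\end{equation}
Part (i) and Lemma \ref{le:trends} give $\max_t\|F_t^\circ\|_F=O_P(T^{1/2})$. By Lemma \ref{le:matrix}(ii) and \eqref{eq:xi}, $\|\Delta_R\|+\|\Delta_C\|=O_P(T^{-1/2}\varphi_1)=o_P(1)$. So the first term of \eqref{eq:exact} is within $O_P(\varphi_1)$ of $F_t^\circ$, uniformly in $t$.

For the second term, factorize $\wh R=L_RY_R$, where
\[
L_R=\big(RB_R^{-1},\ p_1^{-1/2}I_{p_1}\big),\qquad
Y_R=\begin{pmatrix}B_RG_R\\ p_1^{1/2}(\wh R-RG_R)\end{pmatrix}.
\]
By Assumption \ref{as:1}(ii) and part (i), $\|B_RG_R\|\le c\|RG_R\|=O_P(1)$. By Assumption \ref{as:3}(i) and $\kappa\theta\to0$,
\[
p_1^{1/2}\xi_R=\frac{\kappa_Rp_1}{\sqrt{ab}\,T}+\kappa_R\theta=o(\kappa_R^{1/2}).
\]
Hence $\|Y_R\|=O_P(\kappa_R^{1/2})$. The four blocks of $L_R^\top E_tL_C$ are
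\[
B_R^{-1}R^\top E_tCB_C^{-1},\qquad p_2^{-1/2}B_R^{-1}R^\top E_t,\qquad p_1^{-1/2}E_tCB_C^{-1},\qquad (p_1p_2)^{-1/2}E_t.
\]
Their Frobenius norms have bounded fourth moments, by Assumptions \ref{as:3}(ii) and \ref{as:2}(i) and Jensen's inequality. Bounding a maximum by a sum, we get $\Ex\max_t\|L_R^\top E_tL_C\|_F^4\le cT$. Consequently
\[
\max_t\|\wh R^\top E_t\wh C\|_F\le\|Y_R\|\,\|Y_C\|\max_t\|L_R^\top E_tL_C\|_F=O_P\big((\kappa_R\kappa_C)^{1/2}T^{1/4}\big).
\]
By \eqref{eq:eig}, $\tau\|\Lambda_R^{-1/2}\|\|\Lambda_C^{-1/2}\|=O_P\big((\kappa_R\kappa_C)^{1/2}(ab)^{-1/2}\big)$. The product of the last two bounds is $O_P(\varphi_2)$. \hfill$\blacksquare$

\medskip
\noindent{\bf Proof of Theorem \ref{thm}(iii).}
Write $r=r_1$, $K=K_1$, $\lambda_k=\lambda_{R,k}$ and $q_k=\lambda_{k+1}/\lambda_k$. The matrices $(X_1,\ldots,X_T)$ and $(E_1,\ldots,E_T)$ differ by a matrix of rank at most $r$, and $K+1+r\le\lfloor d_R\underline p_1\rfloor$. Weyl's inequalities and Assumption \ref{as:4} therefore give, w.p.a.1,
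\[
\lambda_{r+1}\le\|\Pi_R\|,\qquad \lambda_{K+1}\ge\psi_{K+1+r}(\Pi_R)\ge c_0\overline p_1/2.
\]
For $k<r$ we have $q_k\ge\lambda_r/\lambda_1$. So, if $r>1$, \eqref{eq:noise} and \eqref{eq:eig} give
\[
\max_{k<r}\frac{q_r}{q_k}\le\frac{\lambda_1\|\Pi_R\|}{\lambda_r^2}=O_P(\kappa_R\xi_R)=o_P(1).
\]
For $r<k\le K$ we have $q_k\ge\lambda_{K+1}/\lambda_{r+1}$. So Lemma \ref{le:errors} and \eqref{eq:eig} give
\begin{equation}\label{eq:ratio}
\max_{r<k\le K}\frac{q_r}{q_k}\le\frac{\|\Pi_R\|^2}{\lambda_r\lambda_{K+1}}
=O_P\Big(\frac{p_1p_2T\,\overline p_1}{\mu_R\,\overline p_1}\Big)=O_P(\kappa_R\theta)=o_P(1).
\end{equation}
Hence $r$ is the unique minimizer of $q_k$ over $1\le k\le K$, w.p.a.1. \hfill$\blacksquare$

\section*{Appendix B: Technical lemmas}
\renewcommand{\theequation}{B.\arabic{equation}}
\setcounter{equation}{0}

The first lemma is deterministic.

\begin{lemma}\label{le:matrix}
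Let $R$ be a $p\times r$ matrix of rank $r$, let $S$ be an $r\times r$ positive definite matrix, and let $N$ be a symmetric $p\times p$ matrix with
\[
\delta:=\frac{\|N\|_F}{\psi_r(R^\top R)\,\psi_r(S)}\le\frac13.
\]
Let $\Lambda=\mathsf{diag}(\lambda_1,\ldots,\lambda_r)$ hold the $r$ largest eigenvalues of $RSR^\top+N$ in decreasing order, and let the columns of $\wh R$ be corresponding orthonormal eigenvectors.

(i) For $k\le r$, $\frac23\psi_k(R^\top R)\psi_r(S)\le\lambda_k\le\frac43\psi_k(R^\top R)\psi_1(S)$.

(ii) Put $G=SR^\top\wh R\Lambda^{-1}$ and $\Delta=\Lambda^{-1/2}\wh R^\top N\wh R\Lambda^{-1/2}$. Then $\|\wh R-RG\|_F\le\frac32\delta$ and $\|\Delta\|\le\frac32\delta$.

(iii) $G$ is invertible, and $J=(G\Lambda^{1/2})^{-1}$ satisfies
\[
\Lambda^{-1/2}\wh R^\top R=(I-\Delta)J,\qquad \frac{2}{3\psi_1(S)}\,I\preceq JJ^\top\preceq\frac{2}{\psi_r(S)}\,I.
\]
\end{lemma}

\noindent{\bf Proof of Lemma \ref{le:matrix}.}
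Part (i) follows from Weyl's inequalities, because $\psi_r(S)RR^\top\preceq RSR^\top\preceq\psi_1(S)RR^\top$ and $\|N\|\le\frac13\psi_r(R^\top R)\psi_r(S)$.

The eigenvector equation $(RSR^\top+N)\wh R=\wh R\Lambda$ reads $\wh R-RG=N\wh R\Lambda^{-1}$. Both norms in (ii) are thus at most $\|N\|_F/\lambda_r\le\frac32\delta$.

For (iii), put $Q=\Lambda^{-1/2}\wh R^\top R$. Multiply the eigenvector equation by $\Lambda^{-1/2}\wh R^\top$ on the left and by $\Lambda^{-1/2}$ on the right. This gives
\[
QSQ^\top=I-\Delta,
\]
which is invertible since $\|\Delta\|\le\frac12$. As $SQ^\top=G\Lambda^{1/2}$, the matrix $G$ is invertible and $Q=(I-\Delta)J$. Substituting back gives $JSJ^\top=(I-\Delta)^{-1}$, whose eigenvalues lie in $[\frac23,2]$. The bounds on $JJ^\top$ follow from $\psi_r(S)JJ^\top\preceq JSJ^\top\preceq\psi_1(S)JJ^\top$. \hfill$\blacksquare$

\medskip
In the remaining lemmas, $\sigma^2=\Ex\|\eta_t\|^2$.

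\begin{lemma}\label{le:trends}
Under Assumption \ref{as:1}(i),
\[
\max_{t\le T}\|f_t\|=O_P(T^{1/2})\qquad\text{and}\qquad\psi_{\min}\Big(\sum_{t=1}^Tf_tf_t^\top\Big)\asymp_PT^2.
\]
\end{lemma}

\noindent{\bf Proof of Lemma \ref{le:trends}.}
We have $f_t-f_0=\sum_jA_j\sum_{s=1}^t\eta_{s-j}$. Doob's inequality for each $j$, followed by Minkowski's inequality, bounds the $L^2$ norm of $\max_{t\le T}\|f_t-f_0\|$ by $2\sigma T^{1/2}\sum_j\|A_j\|$. This proves the first claim and the upper bound in the second.

For the lower bound, fix $\epsilon\in(0,\frac14]$ and let $T\ge4$. Put $m=\lceil\epsilon T\rceil$ and $n=T-m\ge T/2$. Constants below do not depend on $\epsilon$. Write $m^{-1/2}(f_{t+m}-f_t)=x_t+y_t$, where
\[
x_t=m^{-1/2}\,\overline A\sum_{s=t+1}^{t+m}\eta_s,\qquad
y_t=m^{-1/2}\sum_{j\ge0}A_j\sum_{s=t+1}^{t+m}(\eta_{s-j}-\eta_s).
\]
After cancellation, the inner sum in $y_t$ contains at most $2j$ distinct innovations, each with coefficient $\pm1$. Hence
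\[
\|y_t\|_{L^2}\le\sigma m^{-1/2}\sum_j(2j)^{1/2}\|A_j\|\le cm^{-1/2}.
\]
Next, $\Ex x_tx_t^\top=\Omega:=\overline A\Sigma_\eta\overline A^\top$, and $\omega:=\psi_{\min}(\Omega)>0$. Expanding the fourth power gives $\Ex\|x_t\|^4\le3\|\overline A\|^4\Ex\|\eta_1\|^4$. Since $x_s$ and $x_t$ are independent when $|s-t|\ge m$,
\[
\Ex\Big\|\frac1n\sum_{t=1}^nx_tx_t^\top-\Omega\Big\|_F^2\le\frac{2m}{n}\Ex\|x_1\|^4\le\frac{cm}{n}.
\]
By Markov's inequality, with probability at least $1-c(m/n+1/m)$,
\[
\frac1n\sum_{t=1}^nx_tx_t^\top\succeq\frac\omega2I\qquad\text{and}\qquad\frac1n\sum_{t=1}^n\|y_t\|^2\le\frac\omega8.
\]
On this event, every unit vector $v$ satisfies
\[
4\sum_{t=1}^T(v^\top f_t)^2\ge\sum_{t=1}^n(v^\top f_{t+m}-v^\top f_t)^2
\ge m\sum_{t=1}^n\Big\{\frac12(v^\top x_t)^2-\|y_t\|^2\Big\}\ge\frac{\omega mn}{8}\ge\frac{\omega\epsilon T^2}{16}.
\]
Therefore
\[
\limsup_{T\to\infty}\Pb\Big\{\psi_{\min}\Big(\sum_{t=1}^Tf_tf_t^\top\Big)<\frac{\omega\epsilon T^2}{64}\Big\}\le c\epsilon.
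\]
As $\epsilon$ can be taken arbitrarily small, the lower bound follows. \hfill$\blacksquare$

\begin{lemma}\label{le:errors}
Under Assumptions \ref{as:1}(i) and \ref{as:2},
\[
\|\Pi_R\|_F^2=O_P\big(p_1p_2T\,\overline p_1\big)\qquad\text{and}\qquad
\Big\|\sum_{t=1}^TE_tCF_t^\top\Big\|_F=O_P\big(\sqrt{p_1b}\,T\big).
\]
\end{lemma}

\noindent{\bf Proof of Lemma \ref{le:errors}.}
The entries of $\Ex(E_tE_t^\top)$ are at most $cp_2$ in absolute value, and their absolute values sum to at most $cp_1p_2$. Hence $\|\Ex(E_tE_t^\top)\|_F^2\le cp_1p_2^2$, and
\[
\Ex\|\Pi_R\|_F^2=\|\Ex\Pi_R\|_F^2+\sum_{i,k}\mathsf{Var}\{(\Pi_R)_{ik}\}\le c\big(p_1p_2^2T^2+p_1^2p_2T\big)\le2c\,p_1p_2T\,\overline p_1.
\]

For the second claim, let $Z_s=\sum_{t=s}^TE_tC$. Assumption \ref{as:2}(iii) and $\|B_C\|^2=b$ give $\Ex\|Z_s\|_F^2\le cp_1bT$. Let $U_{s,j}$ be the $r_1\times r_2$ matrix with $\mathsf{vec}(U_{s,j})=A_j\eta_{s-j}$. Summation by parts gives
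\[
\sum_{t=1}^TE_tCF_t^\top=Z_1F_0^\top+\sum_{j\ge0}\sum_{s=1}^TZ_sU_{s,j}^\top.
\]
The first term is $O_P(\sqrt{p_1bT})$. For fixed $j$, the matrices $Z_sU_{s,j}^\top$ are independent and centred conditionally on $\{E_t\}$. Thus
\[
\Big\|\sum_{s=1}^TZ_sU_{s,j}^\top\Big\|_{L^2}^2\le\sigma^2\|A_j\|^2\sum_{s=1}^T\Ex\|Z_s\|_F^2\le c\|A_j\|^2p_1bT^2.
\]
Taking square roots and summing over $j$ completes the proof. \hfill$\blacksquare$

\section*{References}
\begin{list}{}{\setlength{\leftmargin}{1.5em}\setlength{\itemindent}{-1.5em}\setlength{\itemsep}{0pt}}\small

\item Ahn, S. C. and Horenstein, A. R. (2013). Eigenvalue ratio test for the number of factors. \emph{Econometrica} 81, 1203--1227.

\item Bai, J. (2004). Estimating cross-section common stochastic trends in nonstationary panel data. \emph{Journal of Econometrics} 122, 137--183.

\item Bai, J. and Ng, S. (2020). Simpler proofs for approximate factor models of large dimensions. arXiv:2008.00254.

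\item Bai, J. and Ng, S. (2023). Approximate factor models with weaker loadings. \emph{Journal of Econometrics} 235, 1893--1916. arXiv:2109.03773.

\item Chen, E. Y. and Fan, J. (2023). Statistical inference for high-dimensional matrix-variate factor models. \emph{Journal of the American Statistical Association} 118, 1038--1055.

\item Chen, R., Giannerini, S., Goracci, G. and Trapani, L. (2025). Inference in matrix-valued time series with common stochastic trends and multifactor error structure. arXiv:2501.01925.

\item Davis, C. and Kahan, W. M. (1970). The rotation of eigenvectors by a perturbation. III. \emph{SIAM Journal on Numerical Analysis} 7, 1--46.

\item G\"otze, F. and Zaitsev, A. Yu. (2009). Bounds for the rate of strong approximation in the multidimensional invariance principle. \emph{Theory of Probability and Its Applications} 53, 59--80.

\item Horn, R. A. and Johnson, C. R. (2013). \emph{Matrix Analysis}, 2nd edition. Cambridge University Press.

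\item Jiang, H., Li, Y. and Gao, Z. (2026). Split-and-conquer: distributed factor modeling for high-dimensional matrix-variate time series. arXiv:2601.11091.

\item Lam, C. and Yao, Q. (2012). Factor modeling for high-dimensional time series: inference for the number of factors. \emph{Annals of Statistics} 40, 694--726.

\item Li, D., Yan, Y. and Yao, Q. (2025). Factor models of matrix-valued time series: nonstationarity and cointegration. arXiv:2508.11358.

\item Meketon, M. S. and Schmeiser, B. (1984). Overlapping batch means: something for nothing? \emph{Proceedings of the 1984 Winter Simulation Conference}, 227--230.

\item Simchowitz, M., Mania, H., Tu, S., Jordan, M. I. and Recht, B. (2018). Learning without mixing: towards a sharp analysis of linear system identification. arXiv:1802.08334.

\item Wang, D., Liu, X. and Chen, R. (2019). Factor models for matrix-valued high-dimensional time series. \emph{Journal of Econometrics} 208, 231--248.

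\item Ziemann, I. (2022). A note on the smallest eigenvalue of the empirical covariance of causal Gaussian processes. arXiv:2212.09508.

\end{list}

\end{document}
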